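# A Hilbert–Schmidt Threshold for Posterior Sampling with Arbitrary Diffusion Priors in Nonlinear Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when one unconditionally trained diffusion model suffices to sample the posterior of a nonlinear inverse problem in function space, whatever the prior. Suppose that a rough reconstruction of the unknown is available. The cost is then governed by the Hilbert–Schmidt distance $b$ between the Fisher information of the experiment and the multiples of the precision of the training noise. We give a sampler that reaches total variation error $\varepsilon$ with $e^{O(b^2)}$ runs of the reverse diffusion, up to factors polynomial in $1/\varepsilon$ and the number of resolved modes. The prior may be multimodal or singular, and the score needs to be accurate only in mean square. Conversely, every algorithm needs $e^{\Omega(b^2)}$ runs for some prior, up to the same kind of factors. We prove that $b$ stays bounded for data assimilation with the two-dimensional Navier–Stokes equations and for one-dimensional full waveform inversion. In both problems, the number of runs and the required score accuracy are independent of the amount of data and of the prior.

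## 1 Introduction

A Bayesian inverse problem is solved by conditioning a prior on indirect, noisy data [2]. Score-based diffusion models (SDMs) allow the prior to be learned from examples, also when the unknown is a function [3]. One would like to train such a model once and then combine it with a physical forward model.

Baldassari, Siahkoohi, Garnier, Sølna and de Hoop [1] analyzed this program for nonlinear problems on a Hilbert space. They proved a dimension-free stationarity bound for a Langevin scheme, with a Gaussian prior and a uniformly accurate score. They left two difficulties open. The chain may mix very slowly, so the bound gives no running time for sampling. The chain may also visit regions where the network was never trained.

This paper gives a condition on the experiment that removes both difficulties for every prior on a given smoothness class. It also shows that the condition is necessary for algorithms that use the prior as a black box. The Fisher information must agree with the inverse covariance of the training noise, up to scale and a perturbation of moderate Hilbert–Schmidt norm. For a PDE this can hold even when the nonlinearity is strong, provided it is of lower order.

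**Related Work.** Stationarity bounds go back to [5]. They were brought to diffusion priors in [4, 1] and sharpened in [6]. Plug-and-play chains and particle methods [10, 11] allow general priors and likelihoods, but have no polynomial bound on their cost in that generality.

For linear measurements, Bruna and Han [7] observe that an orthogonal forward operator makes posterior sampling a denoising problem. They treat other operators under a covariance condition on the prior. Their observation is our starting point. Xun, Gupta and Price [8] handle locally log-concave priors. Moitra, Risteski and Rohatgi [9] handle arbitrary bounded priors under linear or low-rank convex tilts, with exact scores.

On the negative side, [12, 7, 9] construct particular hard instances. Our lower bound holds for each given locally injective forward map, and its exponent matches our upper bound up to a constant factor. It uses random codebooks, as in the theory of mismatched decoding [14] and in the lower bound for unconditional diffusion sampling in [13].

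For nonlinear PDEs, the polynomial-time guarantees of Nickl and Wang [15] and Wang [16] use Gaussian priors and a locally log-concave posterior. With an arbitrary prior this is unavailable, since the posterior can have many modes even at the scale of the noise. Konen and Nickl [17] prove Lipschitz stability in $H^{-1}$ for Navier–Stokes data assimilation, invert its information operator, and suggest initializing from the data near time zero. Our first example builds on these ideas.

We also use three classical tools: localization by sample splitting, from the asymptotic equivalence of experiments [18]; the Feldman–Hájek comparison of Gaussian measures [20]; and the relation between likelihood ratios and the cost of importance sampling [19].

**Our Contribution.**

- We define a sampler for nonlinear problems in function space and bound its total variation error for arbitrary priors and mean-square accurate scores (Theorem 1).
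- We prove an unconditional query lower bound. With $D$ resolved modes, the threshold for polynomial complexity is $b^2\asymp\log D$ (Theorem 2 and Corollary 1).
- We verify all hypotheses, with $b=O(1)$, for Navier–Stokes data assimilation and for one-dimensional wave imaging (Theorems 3 and 4). To our knowledge, these are the first polynomial bounds for posterior sampling in nonlinear PDE problems with arbitrary diffusion priors.

## 2 Background

### 2.1 The Bayesian Inverse Problem

Let $H$ be a separable Hilbert space and $C$ a positive-definite trace-class operator on it. This is the covariance of the training noise. Its Cameron–Martin space is $E=C^{1/2}H$, with norm $\|x\|=\|C^{-1/2}x\|_H$.

Let $E_D$ be the span of the first $D\ge2$ eigenvectors of $C$, with the norm $\|\cdot\|$. Write $P$ for the projection onto $E_D$, and $P^\perp=\mathrm{Id}-P$. The letter $\zeta$, with or without indices, denotes independent $\mathcal N(0,C)$ variables. Thus $P\zeta$ is standard Gaussian on $E_D$. Likewise, $\xi$ denotes independent standard Gaussian vectors in $\mathbb R^N$.

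The prior $\mu_0$ is any probability measure on a bounded Borel set $\Theta\subset E$. The data are
$$
y=\mathcal A(X)+\sigma\xi,\qquad X\sim\mu_0,
$$
where $\mathcal A:\Theta\cup E_D\to\mathbb R^N$ is measurable. The posterior is $\mu^y(dx)\propto e^{-|y-\mathcal A(x)|^2/2\sigma^2}\mu_0(dx)$. Errors are averaged over $y$.

### 2.2 Stationarity and Sampling

The bound in [1] controls a time average of a weighted Fisher divergence between the law of the chain and $\mu^y$. Such a divergence can be arbitrarily small while separated modes have the wrong weights [5]. We therefore work with the total variation distance $\mathrm{TV}$.

We often use the bound
$$
\mathrm{TV}\big(\mathcal N(h,tC),\mathcal N(0,tC)\big)\le\|h\|/\sqrt t
$$
and its finite-dimensional analogue.

## 3 Score-Based Diffusion Priors as Denoisers

Let $Z_t=X+B_t$, where $B$ is an independent Wiener process with covariance $C$.

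**Definition 1.** The *denoiser* is $m(t,z)=\mathbb E[X\mid Z_t=z]$. A *denoising draw* at $(t,z)$ is a sample of $X$ given $Z_t=z$.

The denoiser is equivalent to the score used in [1, 3], which is
$$
S(\tau,x)=-(1-e^{-\tau})^{-1}\big(x-e^{-\tau/2}m(e^\tau-1,e^{\tau/2}x)\big).
$$

Fix a stopping level $t_0>0$. For $t>t_0$, let $q_t(\cdot\mid z)$ be the law of $Z_{t_0}$ given $Z_t=z$. An $E$-valued network $m_\theta$ simulates it in $K$ steps. Put $h=(1/t_0-1/t)/K$ and $u_k=1/t+kh$, and run
$$
V_0=z/t,\qquad V_{k+1}=V_k+h\,m_\theta(1/u_k,V_k/u_k)+\sqrt h\,\zeta_k. \tag{1}
$$
Let $\hat q_t(\cdot\mid z)$ be the law of $t_0V_K$. The *score error* $\mathcal E(t)$ is defined by
$$
\mathcal E(t)^2=\sum_{k<K}h\,\mathbb E\|(m_\theta-m)(1/u_k,Z_{1/u_k})\|^2 .
$$

**Remark 1.** $\mathcal E(t)^2$ is the excess of the training loss $\sum_kh\,\mathbb E\|m_\theta-X\|^2$ over its minimum. It involves only noised samples of the prior. It uses the norm of $E$, whereas [1] uses a uniform bound in the norm of $H$.

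The next estimate is standard in finite dimensions [22, 23]. Appendix A contains a proof.

**Proposition 1.** For every prior on $\Theta$,
$$
\mathbb E\,\mathrm{KL}\big(q_t(\cdot\mid Z_t)\,\big\|\,\hat q_t(\cdot\mid Z_t)\big)\le\frac{\mathcal E(t)^2}{2}+\frac{Dt+\mathbb E\|P^\perp X\|^2}{2Kt_0}.
$$

## 4 Our Method: $\infty$-LDR

The method linearizes, denoises and resamples. It uses a tolerance $\delta\in(0,1)$, a pilot estimator $\hat z:\mathbb R^N\to E_D$, and a finite set $\mathcal T$ of positive numbers. Set
$$
\gamma=\delta^2/D,\qquad \sigma_0^2=\sigma^2(1+1/\gamma),\qquad\sigma_1^2=\sigma^2(1+\gamma).
$$
Let $J(z):E_D\to\mathbb R^N$ be the derivative of $\mathcal A|_{E_D}$ at $z$. Let $\mathcal I(z)=J(z)^*J(z)$ and $J^+=\mathcal I^{-1}J^*$.

1. **Split.** Put $y_0=y+\sigma\gamma^{-1/2}\xi'$ and $y_1=y-\sigma\gamma^{1/2}\xi'$.
2. **Linearize.** Put $z=\hat z(y_0)$, and return $0$ if $J(z)^+$ is undefined. Choose $c\in\mathcal T$ minimizing $\|\mathcal I(z)-c\,\mathrm{Id}\|_{\mathrm{HS}}$. With $t=t_0+\sigma_1^2/c$, form
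$$
Z=z+J(z)^+\big(y_1-\mathcal A(z)\big)+\sqrt t\,P^\perp\zeta .
$$
3. **Denoise.** Draw $X_1,\dots,X_M$ independently from $\hat q_t(\cdot\mid Z)$.
4. **Resample.** Return $\hat X=X_j$ with probability proportional to $w(X_j)$, where
$$
w(x)=\exp\Big(-\frac{|y-\mathcal A(Px)|^2}{2\sigma^2}+\frac{c\,\|P(Z-x)\|^2}{2\sigma_1^2}\Big).
$$

### 4.1 The Information Mismatch

The operator $\sigma^{-2}\mathcal I(z)$ is the Fisher information, written in coordinates in which the training noise is white.

**Definition 2.** The *information mismatch* at $z$ is $\beta(z)=\min_{c>0}\|\mathcal I(z)-c\,\mathrm{Id}\|_{\mathrm{HS}}$.

### 4.2 Theoretical Convergence Analysis

Fix $\lambda\ge1$ and $r\ge\sigma_0$. Let $U$ be the set of $z\in E_D$ with $\|z-Px\|<r$ for some $x\in\Theta$.

**Assumption 1.** Every $x\in\Theta$ satisfies $\|P^\perp x\|\le\delta\sigma$ and $|\mathcal A(x)-\mathcal A(Px)|\le\delta\sigma$.

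**Assumption 2.** The map $\mathcal A|_{E_D}$ is differentiable on $U$, and $\mathcal I(z)$ has spectrum in $[1/\lambda,\lambda]$ there. For $z,z'\in U$ with $\|z-z'\|<r$,
$$
|\mathcal A(z')-\mathcal A(z)-J(z)(z'-z)|\le\delta\sigma .
$$

**Assumption 3.** For every $x\in\Theta$, we have $\|\hat z(\mathcal A(x)+\sigma_0\xi)-Px\|<r$ with probability at least $1-\delta$.

**Remark 2.** None of these assumptions involves $\mu_0$. The radius $r$ is typically much larger than the posterior spread. A pilot estimator does not by itself make the problem easy: injective linear problems always have one, and Theorem 2 shows that they can be exponentially hard.

**Theorem 1 (Convergence bound of $\infty$-LDR).** There is $k=k(\lambda)$ with the following property. Let $\mathcal T\subset[1/\lambda,\lambda]$ and $\varepsilon\in(0,1)$, and let
$$
b\ge\sup_{z\in U}\min_{c\in\mathcal T}\|\mathcal I(z)-c\,\mathrm{Id}\|_{\mathrm{HS}},\qquad \Gamma=\frac{2|\mathcal T|e^{b^2}}{\varepsilon},\qquad M=\lceil\Gamma^k\rceil .
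$$
Suppose that Assumptions 1–3 hold with $\delta\le\Gamma^{-3k}$. Take $0<t_0\le\delta^2\sigma^2/D$ and $K\ge D\sigma^2/(\delta^2t_0)$. Then, for every prior on $\Theta$ and every network with $\mathcal E(t_0+\sigma_1^2/c)\le\delta$ for all $c\in\mathcal T$,
$$
\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\hat X\mid y),\ \mu^y*\mathcal N(0,t_0C)\big)\le\varepsilon. \tag{2}
$$
If Step 3 uses exact denoising draws, then (2) holds with $t_0=0$.

*Proof (Sketch).* We construct a reference experiment in which $Z$ is exactly a noised prior sample and the data are generated from $Z$ alone. In that experiment, denoising samples the posterior exactly. The true experiment differs from it by a negligible shift and a Hilbert–Schmidt change of covariance. Its likelihood ratio to the reference is therefore at most $\Gamma^{O(1)}$, outside a small event. This one bound controls the importance weights, and it transfers the training error to the points where the network is evaluated. The full proof is in Appendix B. ∎

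**Remark 3.** The convolution in (2) is the usual early stopping, needed because $\mu_0$ may be singular. It moves $PX$ by at most $\delta\sigma$ in root mean square.

**Remark 4.** One can always take for $\mathcal T$ a grid of spacing $D^{-1/2}$. Then $|\mathcal T|\le\lambda\sqrt D+1$, and $b^2=1+\sup_U\beta^2$ is admissible. In our examples $\mathcal T=\{1\}$, so $M$ and $\delta$ do not depend on $D$, $N$ or $\sigma$.

### 4.3 A Matching Lower Bound

Consider algorithms that know $\mathcal A$, $\sigma$ and $y$ and have unlimited computing power. They access the prior only through exact denoising draws, at adaptively chosen $(t,z)$.

**Theorem 2 (Lower bound).** Let $z\in E_D$, and let $\mathcal I(z)$ have eigenvalues $\iota_1,\dots,\iota_D\in[1/\lambda,\lambda]$. Let $\mathcal B\subset E_D$ be the ball about $z$ of radius $R=7\lambda D^{3/2}\sigma/\delta$. Suppose that $|\mathcal A(x)-\mathcal A(z)-J(z)(x-z)|\le\delta\sigma$ on $\mathcal B$. Put
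$$
\kappa=\tfrac12\min_{c>0}\sum_j\log\cosh\big(\tfrac12\log(\iota_j/c)\big).
$$
For every algorithm making at most $Q\ge1$ draws and every $\vartheta\in[0,D]$, there is a finitely supported prior on $\mathcal B$ with the following property. However the output $\hat X$ is coupled, given $y$, with a sample $X^*\sim\mu^y$,
$$
\mathbb P\big(\|P\hat X-X^*\|>\sigma\sqrt{D/\lambda}\big)\ \ge\ \mathbb P(|\chi^2_D-D|\le\vartheta)-3\delta-21\,Q^2D^{1/4}e^{\vartheta-\kappa}. \tag{3}
$$

*Proof (Sketch).* The prior is uniform on a random cloud of points. A denoising draw searches the cloud within a ball, whereas the posterior lies in an ellipsoid. A ball and an ellipsoid of similar volume overlap in a fraction of about $e^{-\kappa}$ at most. A leave-one-out argument handles adaptivity. The full proof is in Appendix C. ∎

The minimizing $c$ lies in $[1/\lambda,\lambda]$, where each summand is comparable to $(\iota_j-c)^2$. Hence $\kappa\asymp\beta(z)^2$, with constants depending only on $\lambda$.

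**Corollary 1 (Threshold).** Fix $\lambda$, let $D\to\infty$, and ask for total variation error $1/D$ for all priors on $\Theta$.

1. If $\sup_U\beta^2=O(\log D)$, and Assumptions 1–3 hold with $\delta$ a sufficiently high power of $1/D$, then $D^{O(1)}$ denoising draws suffice.
2. If $\Theta$ contains a ball as in Theorem 2, with $\delta=1/D$ and $\beta(z)^2/\log D$ unbounded, then $D^{O(1)}$ draws do not suffice.

*Proof.* Part 1 follows from Theorem 1 and Remark 4. For part 2, take $\vartheta=1$. Since $\mathbb P(|\chi_D^2-D|\le1)\gtrsim D^{-1/2}$, inequality (3) gives $Q^2\gtrsim D^{-3/4}e^\kappa$. ∎

When $\beta(z)^2\gg\sqrt D$, one can take $\sqrt D\ll\vartheta\ll\kappa$ and $\delta\to0$. Then any algorithm with at most $e^{\kappa/3}$ draws fails with probability tending to one.

**Remark 5.** The lower bound also covers score networks. Average $n_1$ denoising draws whose randomness is frozen in advance. This gives a random function $m_\theta$ with mean-square error at most $R^2/n_1$ at every point. Appendix C shows that (3) holds for $Q$ evaluations of this function, on average over its randomness, with $n_1Q$ in place of $Q$.

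**Remark 6 (Choosing the training noise).** For an injective linear problem, a suitable $C$ makes $\beta$ vanish. For a nonlinear problem there is an obstruction. Let
$$
d(z,z')=\min_{c>0}\|\mathcal I(z)^{-1/2}\mathcal I(z')\mathcal I(z)^{-1/2}-c\,\mathrm{Id}\|_{\mathrm{HS}}.
$$
This depends only on the quadratic forms $|J(z)\cdot|^2$ and $|J(z')\cdot|^2$ on $E_D$, and not on the norm induced by $C$. Choosing $C$ so that $\mathcal I(z)=\mathrm{Id}$ gives $\beta(z')=d(z,z')$. Conversely, the triangle inequality gives $d(z,z')\le\lambda^3(\beta(z)+\beta(z'))$ for every $C$ satisfying Assumption 2. For bounded $\lambda$, a good training noise therefore exists exactly when the information operators at different unknowns are close to one another.

## 5 Examples

We take $\mathcal T=\{1\}$, $t_0=\delta^2\sigma^2/D$ and $K=\lceil D^2/\delta^4\rceil$. Costs are counted in network evaluations and PDE solves. The proofs are in Appendix D.

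**Navier–Stokes data assimilation.** For mean-zero functions on $(\mathbb R/2\pi\mathbb Z)^2$, let $\|\psi\|_s^2=\sum_{k\ne0}|k|^{2s}|\psi_k|^2$. The stream function $\psi$, velocity $u=\nabla^\perp\psi$ and vorticity $\omega=\Delta\psi$ satisfy
$$
\partial_t\omega+u\cdot\nabla\omega=\nu\Delta\omega+f,\qquad 0\le t\le1. \tag{4}
$$
The viscosity $\nu>0$ and the smooth, mean-zero, time-independent force $f$ are known. The unknown is $X=\psi(0)$, and $\Theta=\{\|\psi\|_{34}\le R_0\}$.

Both velocity components are measured on a uniform $n\times n$ grid at the times $j/n$, $0\le j<n$. The errors are independent Gaussians of a fixed common variance. The SDM is trained with ordinary white noise on the stream function, so $H=H^{-2}$, $C=\Delta^{-2}$ and $E=L^2$.

**Theorem 3.** Fix $\nu$, $f$, $R_0$, the noise variance and $\varepsilon$.

1. There are constants $M,\delta,n_0$ such that $\infty$-LDR satisfies (2) for all $n\ge n_0$, all priors on $\Theta$ and all networks with score error at most $\delta$. It uses $M$ runs of (1), with $O(n^{1/5})$ network evaluations in total. It also uses $M+1$ solves of (4) and $O(n^{1/10})$ linearized solves.
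2. Let $f=0$, and double the noise standard deviation of the second velocity component only. There is $c_1>0$ such that every algorithm with at most $\exp(c_1n^{1/20})$ denoising draws has total variation error $1-o(1)$ for some prior on $\Theta$.

No smallness of the flow is required. The global attractor of (4) is bounded in every Sobolev space [24]. For large $R_0$, part 1 therefore covers every invariant measure of the flow. Part 2 shows that bounded conditioning is not enough: the training noise has to match the sensors.

**Wave-equation based imaging.** Consider a layered acoustic medium with impedance $e^{2X(x)}$, where $x\in[0,1]$ is travel time and $X(0)=0$. Its reflectivity is $\alpha=X'$. The down-going and up-going waves satisfy
$$
(\partial_t+\partial_x)d=-\alpha u,\qquad(\partial_t-\partial_x)u=\alpha d. \tag{5}
$$
The medium is initially at rest, and $d(\cdot,0)$ is a unit impulse at time zero. The surface response $F_\alpha(t)=2u(2t,0)$, $0\le t\le1$, includes multiple reflections of all orders.

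Let $H=L^2(0,1)$, and let $C$ be the covariance of Brownian motion, so that $\|X\|=\|\alpha\|_{L^2}$. Let $\alpha_j$ be the coefficients of $\alpha$ in the basis $\sqrt2\cos((j-\frac12)\pi x)$, and let $\Theta=\{\sum_jj^6\alpha_j^2\le R_0^2\}$. The data are the first $N$ coefficients of $F_\alpha$ in this basis, with noise level $\sigma$.

**Theorem 4.** Fix $R_0$ and $\varepsilon$. There are constants $M,\delta,\bar\sigma$ such that $\infty$-LDR satisfies (2) for all $\sigma\le\bar\sigma$, all $N\ge\sigma^{-2/5}$, all priors on $\Theta$ and all networks with score error at most $\delta$. It uses $M$ runs of (1), with $O(\sigma^{-4/5})$ network evaluations in total. It also uses $O(\log(1/\sigma))$ solves of (5) and $O(\sigma^{-2/5})$ linearized solves.

## 6 Discussion and Conclusion

When the data permit a rough reconstruction, the worst-case cost of posterior sampling with a black-box diffusion prior is exponential in the squared information mismatch, up to polynomial factors. If the mismatch is bounded, the two difficulties raised in [1] disappear together. No Markov chain has to mix, and the inputs of the network are dominated by its training distribution.

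The results have limits. The constants in Theorems 3 and 4 can be very large for strong flows or reflectors, and we have not optimized the Sobolev exponents. Assumption 2 excludes problems in which the data miss some of the resolved modes. The lower bound concerns the worst prior, so structured priors may be easier. We have not treated multidimensional wave imaging, which is the numerical example of [1]. There the leading part of the information operator depends on the unknown wave speed. We expect the obstruction of Remark 6 to apply, but we have not proved this.

## A Proof of Proposition 1

By time inversion, $Y_u=uZ_{1/u}$ equals $uX+B'_u$ for a Wiener process $B'$ with covariance $C$. The process $Y$ is Markov, and $Y_u$ is sufficient for $X$ given the past. The function $\rho(u)=\mathbb E\|X-\mathbb E[X\mid Y_u]\|^2$ is nonincreasing.

The I-MMSE identity [21] states that the mutual information is $\mathrm{MI}(X;Y_u)=\frac12\int_0^u\rho$. It extends to our setting from finite-dimensional projections. On the left one uses monotone convergence. On the right one uses martingale convergence and dominated convergence.

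Given $(X,Y_u)$, the increment $\Delta=Y_{u+h}-Y_u$ has law $\mathcal N(hX,hC)$. Evaluate $m$ and $m_\theta$ at $(1/u,Y_u/u)$. Then
$$
\begin{aligned}
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\Delta\mid Y_u)\,\|\,\mathcal N(hm_\theta,hC)\big)
&=\tfrac h2\mathbb E\|X-m_\theta\|^2-\mathrm{MI}(X;\Delta\mid Y_u)\\
&\le\tfrac h2\mathbb E\|m_\theta-m\|^2+\tfrac h2\big(\rho(u)-\rho(u+h)\big).
\end{aligned}
$$
Sum over the steps. By the chain rule and data processing, the divergence in the proposition is at most $\frac12\mathcal E(t)^2+\frac h2\rho(1/t)$. Finally, $h\le1/(Kt_0)$ and $\rho(1/t)\le\mathbb E\|X-PZ_t\|^2=Dt+\mathbb E\|P^\perp X\|^2$. ∎

## B Proof of the Convergence Theorem

In this appendix, implied constants depend only on $\lambda$.

### B.1 Lemmas

**Lemma 1.** Let $\Sigma$ be a covariance matrix with eigenvalues $s_j\in[\lambda^{-2},\lambda^2]$ and $\sum_j(s_j-1)^2\le\lambda^2b^2$. There is $k_0=k_0(\lambda)$ such that, for $\varepsilon_0\in(0,1)$ and every Borel set $B$,
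$$
\mathcal N(0,\mathrm{Id})(B)\le M_0\,\mathcal N(0,\Sigma)(B)+\varepsilon_0,\qquad M_0=(e^{k_0b^2}/\varepsilon_0)^{2\lambda^2}.
$$

*Proof.* Let $\Lambda$ be the density of the first measure with respect to the second, and let $a=1/(2\lambda^2)$. Under the first measure,
$$
\mathbb E\Lambda^a=\prod_js_j^{a/2}\big(1-a(s_j^{-1}-1)\big)^{-1/2}.
$$
The logarithm of each factor is smooth on $[\lambda^{-2},\lambda^2]$ and vanishes to second order at $s_j=1$. Hence $\mathbb E\Lambda^a\le e^{k_0b^2}$. Markov's inequality gives $\mathbb P(\Lambda>M_0)\le\varepsilon_0$, which implies the claim. ∎

**Lemma 2.** Let $p$ have density $\varpi$ with respect to $q$. Draw $M$ independent samples from $q$, and select one with probability proportional to $\varpi$. The law $\hat p$ of the result satisfies $\mathrm{TV}(p,\hat p)\le p(\varpi>M_1)+M_1/M$ for every $M_1>0$.

*Proof.* The other $M-1$ weights have mean one. By Jensen's inequality, $d\hat p/dq\ge\varpi M/(\varpi+M)$. Therefore $\mathrm{TV}(p,\hat p)\le\int\frac{\varpi}{\varpi+M}\,dp$. Split the integral at $\varpi=M_1$. ∎

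### B.2 Proof of Theorem 1

Given $X$, the vectors $y_0$ and $y_1$ are independent Gaussians with mean $\mathcal A(X)$ and variances $\sigma_0^2$ and $\sigma_1^2$. Moreover,
$$
\sigma_0^{-2}+\sigma_1^{-2}=\sigma^{-2},\qquad y=\sigma^2(\sigma_0^{-2}y_0+\sigma_1^{-2}y_1).
$$
By Assumption 2, $\mathcal A$ is $\sqrt\lambda$-Lipschitz on the ball of radius $r$ about $PX$. Assumption 1 and Markov's inequality then give, for $t\ge0$ and $s>0$,
$$
\mathbb E\min\Big\{1,\frac{|\mathcal A(X)-\mathcal A(PX+\sqrt tP\zeta)|}{s}\Big\}\le\frac{\sqrt{tD}}r+\frac{\delta\sigma+\sqrt{\lambda tD}}s. \tag{6}
$$
The levels $t_c=t_0+\sigma_1^2/c$ lie in $[\sigma^2/\lambda,3\lambda\sigma^2]$.

**Step 1: Passing to an ideal experiment.** Define a law $\mathbb P$ by
$$
X'=X+\sqrt{t_0}\,\zeta_0,\qquad y_i=\mathcal A(PX')+\sigma_i\xi_i,\qquad Z^\perp=P^\perp(X'+\sigma_1c^{-1/2}\zeta).
$$
Here $z$ and $c$ are computed from $y_0$ as in the algorithm, with $c$ arbitrary if the algorithm stops. Put $W=(y_0,y_1,Z^\perp)$. Run the algorithm on $W$, using $Z^\perp$ in place of $\sqrt tP^\perp\zeta$.

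Let $\mathbb P^\circ$ be the same law with $\mathcal A(X)$ in place of $\mathcal A(PX')$. By (6) with $t=t_0$ and $s=\sigma$, the two laws of $(X,X',W)$ are within $O(\delta)$ in total variation.

Under $\mathbb P^\circ$, the vector $y$ has its true law, and $X'$ given $y$ has law $\mu^y*\mathcal N(0,t_0C)$. Given $(X,y_0,y_1)$, the law of $Z^\perp$ is that of $\sqrt{t_c}P^\perp\zeta$ shifted by $P^\perp X$. By Assumption 1, removing this shift costs $O(\delta)$.

Up to $O(\delta)$, the left side of (2) is therefore at most
$$
\mathbb E_{\mathbb P}\,\mathrm{TV}\big(\mathrm{Law}(\hat X\mid W),\ \mathbb P(X'\in\cdot\mid W)\big). \tag{7}
$$
For $c\in\mathcal T$, let $F_c$ be the event that $z\in U$ and the level $c$ is chosen. These events depend only on $y_0$. By Assumption 3, their union has $\mathbb P$-probability $1-O(\delta)$.

**Step 2: Constructing the reference experiment.** Fix $c$. Define $\mathbb Q_c$ by drawing $(X,X')$ as above, and then
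$$
Z=X'+\sigma_1c^{-1/2}\zeta,\qquad y_0=\mathcal A(PZ)+\sigma_0\xi_0,\qquad z=\hat z(y_0),
$$
$$
y_1=\mathcal A(z)+J(z)(PZ-z)+\sigma_1\Pi\xi_1,\qquad Z^\perp=P^\perp Z .
$$
Here $\Pi$ projects onto the orthogonal complement of the range of $J(z)$. If $z\notin U$, set $y_1=0$.

Under $\mathbb Q_c$, the pair $(X',Z)$ has the law of $(Z_{t_0},Z_{t_c})$, and $W$ is conditionally independent of $X'$ given $Z$. On $F_c$, the algorithm recovers this $Z$ exactly from $W$. Hence
$$
\mathbb Q_c(X'\in\cdot\mid W)=q_{t_c}(\cdot\mid Z)\quad\text{on }F_c. \tag{8}
$$

**Step 3: Comparing the two experiments.** Let $\varepsilon_0=\varepsilon/(10|\mathcal T|)$, and take $M_0$ from Lemma 1. We claim that every function $g$ of $(X',W)$ with values in $[0,1]$ satisfies
$$
\mathbb E_{\mathbb P}[g1_{F_c}]\le M_0\,\mathbb E_{\mathbb Q_c}[g1_{F_c}]+\varepsilon_0+O(M_0\delta). \tag{9}
$$
By integrating over level sets, it suffices to treat indicators.

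At a cost $O(\delta)$, replace $\mathbb P$ by $\mathbb P^\circ$. Because of the factor $1_{F_c}$, we may also use the fixed level $c$ in the definition of $Z^\perp$.

Let $\mathbb Q'_c$ be defined like $\mathbb Q_c$, but with $y_0=\mathcal A(X)+\sigma_0\xi_0$. Apply (6) with $t=t_c$ and $s=\sigma_0$. Since $r\ge\sigma_0\ge\sigma\sqrt D/\delta$, we get $\mathrm{TV}(\mathbb Q_c,\mathbb Q_c')=O(\delta)$.

Now $(X,X',y_0,Z^\perp)$ has the same law under $\mathbb P^\circ$ and $\mathbb Q_c'$. Given these variables, the two conditional laws of $y_1$ on $F_c$ are
$$
\mathcal N\big(\mathcal A(X),\sigma_1^2\mathrm{Id}\big)\quad\text{and}\quad\mathcal N\big(\mathcal A(z)+J(z)(PX'-z),\ \sigma_1^2\Sigma\big),
$$
where $\Sigma=c^{-1}J(z)J(z)^*+\Pi$.

Outside an event of probability $\delta$, we have $\|z-PX\|<r$. By Assumptions 1 and 2, the two means then differ by at most $2\delta\sigma+\sqrt\lambda\|P(X'-X)\|$. This has expectation $O(\delta\sigma)$, so moving the first mean to the second costs $O(\delta)$.

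The eigenvalues of $\Sigma$ other than $1$ are eigenvalues of $\mathcal I(z)/c$. On $F_c$ they satisfy the hypotheses of Lemma 1, which gives (9).

**Step 4: Bounding the weights.** On $F_c$, both $\mathbb P(X'\in\cdot\mid W)$ and $q_{t_c}(\cdot\mid Z)$ are tilts of one measure, namely the law of $X'$ given $Z^\perp$ at the fixed level $c$. By Bayes' rule, the tilts are respectively
$$
e^{-|y-\mathcal A(Px)|^2/2\sigma^2}\quad\text{and}\quad e^{-c\|P(Z-x)\|^2/2\sigma_1^2}.
$$
The density $\varpi$ of the first measure with respect to the second is therefore proportional to $w$.

By (8), $\varpi(X')$ has conditional mean one under $\mathbb Q_c$ on $F_c$. Take $M_1=M_0/\varepsilon_0$. Markov's inequality and (9) give
$$
\mathbb P\big(\varpi(X')>M_1,\ F_c\big)\le2\varepsilon_0+O(M_0\delta).
$$
Sum over $c$ and apply Lemma 2. With exact proposals from $q_{t_c}$, the quantity (7) is at most
$$
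\varepsilon/5+M_1/M+O(|\mathcal T|M_0\delta).
$$
Everything so far is also valid for $t_0=0$.

**Step 5: Inserting the network.** Let $e(Z)=\mathrm{TV}(q_{t_c}(\cdot\mid Z),\hat q_{t_c}(\cdot\mid Z))$. Proposition 1, Pinsker's inequality and the choice of $K$ give $\mathbb E_{\mathbb Q_c}e(Z)=O(\delta)$.

Replacing all $M$ proposals changes the law of the output by at most $\min\{1,Me(Z)\}$. By (9), the average change is at most $\varepsilon/10+O(|\mathcal T|M_0M\delta)$. The left side of (2) is thus at most
$$
3\varepsilon/10+M_1/M+O(|\mathcal T|M_0M\delta).
$$
We have $\Gamma\ge2$, and each of $|\mathcal T|$, $1/\varepsilon$, $M_0$ and $M_1$ is at most $\Gamma^{O(1)}$. For large $k(\lambda)$, the choices $M=\lceil\Gamma^k\rceil$ and $\delta\le\Gamma^{-3k}$ make the sum at most $\varepsilon$. ∎

## C Proof of the Lower Bound

Translate and rescale so that $z=0$, $\mathcal A(0)=0$ and $\sigma=1$. Write $J=J(0)$. We first treat the linear model $y=JX+\xi$. Put $\bar x=J^+y$, and define
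$$
G=\{x:|J(x-\bar x)|^2\le D+\vartheta\},\qquad S=\{x\in G:|J(x-\bar x)|^2\ge D-\vartheta\},
$$
$$
V=(2\pi e)^{D/2}\prod_j\iota_j^{-1/2},\qquad\eta=D^{1/4}e^{\vartheta/4-\kappa}.
$$
The ellipsoid $G$ lies within distance $\sqrt{2\lambda D}$ of $\bar x$. Call $y$ *interior* if $\mathcal B$ contains the ball of radius $5\lambda\sqrt D$ about $\bar x$. By Stirling's formula, a ball $B$ of radius $\varrho$ satisfies
$$
\mathrm{vol}\,B\le(2\pi e\varrho^2/D)^{D/2}\le2\sqrt D\,\mathrm{vol}\,B. \tag{10}
$$

**Lemma 3.** If $y$ is interior, then every ball $B\subset E_D$ satisfies
$$
\mathrm{vol}(B\cap G)\le\eta\,\big(\mathrm{vol}(B\cap\mathcal B)+V\big).
$$

*Proof.* We may assume that $B$ meets $G$. Let $v$ be its center and $\varrho$ its radius.

Suppose first that $\varrho\le\lambda\sqrt{2D}$, so that $B\subset\mathcal B$. With $c=D/\varrho^2$,
$$
1_{B\cap G}(x)\le\exp\tfrac14\big(2D+\vartheta-c\|x-v\|^2-|J(x-\bar x)|^2\big).
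$$
The integral of the right side is largest when $v=\bar x$. Using $(c+\iota)/2=\sqrt{c\iota}\cosh(\frac12\log(\iota/c))$, we obtain
$$
\mathrm{vol}(B\cap G)\le e^{\vartheta/4}(2\pi e)^{D/2}\prod_j\Big(\frac{c+\iota_j}2\Big)^{-1/2}\le e^{\vartheta/4-\kappa}\sqrt{V(2\pi e/c)^{D/2}} .
$$
Now apply (10) and the arithmetic–geometric mean inequality.

If $\varrho>\lambda\sqrt{2D}$, then $B$ contains a ball $B'$ of radius $\lambda\sqrt{2D}$ that meets $G$. We have $B'\subset B\cap\mathcal B$ and $\mathrm{vol}\,G\le\lambda^{-D/2}\mathrm{vol}\,B'$. Taking $c=1$ in the definition of $\kappa$ gives $\kappa\le\frac D4\log\lambda$. Hence $\lambda^{-D/2}\le\eta$. ∎

*Proof of Theorem 2.*

**Step 1: Choosing a random prior.** Let $\upsilon$ be the uniform law on $\mathcal B$, and let $n=\lceil\mathrm{vol}\,\mathcal B/V\rceil$. By (10), $\mathrm{vol}\,\mathcal B\ge V$, so $V/\mathrm{vol}\,\mathcal B\le2/n$. The prior is uniform on independent atoms $x_0,\dots,x_n\sim\upsilon$. By symmetry, we may take $X=x_0$.

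With probability at least $1-\delta$, the point $X$ is at distance at least $7\lambda\sqrt D$ from the boundary of $\mathcal B$. Also, $|J(X-\bar x)|^2\sim\chi_D^2$. Therefore
$$
\mathbb P(y\text{ interior},\ X\in S)\ge\mathbb P(|\chi^2_D-D|\le\vartheta)-\delta. \tag{11}
$$

A draw at $(t,v)$ selects $x_j$ with probability proportional to $e^{\ell(x_j)}$, where $\ell(x)=-\|Pv-x\|^2/2t$. Realize the $i$-th draw as the maximizer of $\ell_i(x_j)+g_{ij}$, with independent standard Gumbel variables $g_{ij}$. Say that an atom is *found* if some draw returns it, or if it lies within $\sqrt{D/\lambda}$ of $P\hat X$.

**Step 2: Leaving one atom out.** Fix $j$. Let $\mathcal F_j$ be generated by $y$, the randomness of the algorithm, and the atoms and Gumbel variables with index other than $j$.

Run the algorithm with atom $j$ deleted. This produces $\mathcal F_j$-measurable queries $\ell_i$, winning values $u_i$, and a ball $B_0$ of radius $\sqrt{D/\lambda}$ about the projected output. By (10), $\mathrm{vol}\,B_0\le V$. Each set
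$$
B_i(g)=\{x:\ell_i(x)+g\ge u_i\},\qquad1\le i\le Q,
$$
is a ball or empty. The true run and the deleted run agree until atom $j$ is returned. So atom $j$ can be found only if $x_j\in B_0\cup\bigcup_iB_i(g_{ij})$.

Let $p_i=\mathbb E_g\,\upsilon(B_i(g))$. We claim that $\mathbb Ep_i\le Q/n$.

For $j\ge1$, the event $x_j\in B_i(g_{ij})$ has conditional probability $p_i$. Almost surely, it forces atom $j$ to be returned by time $i$. The atoms $1,\dots,n$ are exchangeable, so each is returned with probability at most $Q/n$.

For $j=0$, keep $y$ and replace $x_0$ by a fresh sample from $\upsilon$. This does not change the deleted run. The fresh atom is exchangeable with $x_1,\dots,x_n$, so the same argument applies.

For interior $y$, Lemma 3 gives
$$
\upsilon(B_0\cap G)+\sum_i\mathbb E_g\,\upsilon(B_i(g)\cap G)\le\eta\Big(\sum_ip_i+\frac{2Q+4}n\Big). \tag{12}
$$
The right side has expectation at most $7\eta Q^2/n$.

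**Step 3: Summing over the atoms.** For $j\ge1$, the law of $x_j$ given $\mathcal F_j$ is $\upsilon$.

The law of $x_0$ given $\mathcal F_0$ is $\mathcal N(\bar x,(J^*J)^{-1})$ conditioned on $\mathcal B$. For interior $y$, this Gaussian gives $\mathcal B$ mass at least $1/2$, by Markov's inequality. On $S$, the conditional Lebesgue density is therefore at most $2e^{\vartheta/2}/V$. The density with respect to $\upsilon$ is at most $2ne^{\vartheta/2}$.

Summing (12) over $j$ yields
$$
\mathbb P(y\text{ interior, some atom in }S\text{ is found})\le7\eta Q^2(1+2e^{\vartheta/2})\le21\,Q^2D^{1/4}e^{\vartheta-\kappa}. \tag{13}
$$

**Step 4: Returning to the nonlinear model.** Replacing $JX$ by $\mathcal A(X)$ changes each probability in (11) and (13) by at most $\delta$. For each prior, $X^*$ is an atom and $(y,X^*)$ has the law of $(y,X)$. Under any coupling, the left side of (3) is thus at least
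$$
\mathbb P(y\text{ interior},\ X\in S)-\mathbb P(y\text{ interior, some atom in }S\text{ is found}).
$$
The average of this difference over the atoms is at least the right side of (3). Some choice of atoms attains the average. ∎

The proof used independence of the vectors $(g_{ij})_i$ across $j$, but not independence across $i$. It therefore applies when $n_1$ fixed rows of Gumbel variables are reused at every evaluation. This proves Remark 5.

## D Proofs for the Examples

In each example we find $\lambda$ and $b$ that are independent of $\delta$ and of the amount of data. We then verify Assumptions 1–3 for each fixed $\delta$, once $\sigma$ is small enough. Theorem 1 gives the stated upper bounds. Implied constants depend only on the fixed parameters of the PDE, the class $\Theta$ and the noise variance.

### D.1 Proof of Theorem 3

Let $\mathcal A(\psi)$ be the vector of sampled velocities multiplied by $\sqrt{2\nu/n^3}$. Let $L=n^{1/20}$, and let $E_D$ consist of the modes $|k|\le L$. Then $D\asymp L^2$ and $\sigma\asymp L^{-30}$. Take $r=L^{-37/2}$.

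For large $n$, we have $r\ge\sigma_0$, and $U\cup\Theta$ lies in $\{\|\psi\|_8\le R_0+1\}$. By global regularity in two dimensions [24], solutions starting in this ball satisfy $\sup_{t\le1}\|\psi(t)\|_8\lesssim1$.

**Step 1: An energy estimate.** For two such solutions $\psi$ and $\psi'$, define
$$
\mathcal L\eta=u\cdot\nabla\eta+v\cdot\nabla\omega',\qquad v=\nabla^\perp\Delta^{-1}\eta .
$$
We claim that
$$
|\langle\mathcal L\eta,\eta\rangle_a|\lesssim\|\eta\|_a^2\qquad(|a|\le3). \tag{14}
$$

Write the form in terms of $\tilde\eta_k=|k|^a\eta_k$, and subtract $\langle u\cdot\nabla\tilde\eta,\tilde\eta\rangle_0=0$. With $p=k-l$, the coefficient of $\tilde\eta_l\overline{\tilde\eta_k}$ is at most
$$
|p||\psi_p|\,|l|\,\big|(|k|/|l|)^a-1\big|+|p|^3|\psi'_p|\,|l|^{-1}(|k|/|l|)^a\ \lesssim\ |p|^6(|\psi_p|+|\psi'_p|).
$$
For $|p|\le|l|/2$, this follows from the mean value theorem. Otherwise, use $|l|\le2|p|$ and $(|k|/|l|)^{\pm1}\le2|p|$. The right side is summable in $p$ by the $H^8$ bound, so Young's inequality proves (14).

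By (14) and Gronwall's lemma, solutions of $\partial_t\eta+\mathcal L\eta=\nu\Delta\eta+g$ satisfy
$$
\sup_{t\le1}\|\eta\|_a^2+\int_0^1\|\eta\|_{a+1}^2\lesssim\|\eta(0)\|_a^2+\int_0^1\|g\|_{a-1}^2. \tag{15}
$$

**Step 2: Truncation and linearization.** The difference $\eta=\omega'-\omega$ solves this equation with $g=0$. Since $\|v\|_\infty\lesssim\|\eta\|_1$, estimate (15) with $a=1$ gives $|\mathcal A(x)-\mathcal A(x')|\lesssim\|x-x'\|_3$. For $x\in\Theta$ we have $\|P^\perp x\|_3\le R_0L^{-31}=o(\sigma)$. This proves Assumption 1.

The linearized equation is the case $\omega'=\omega$. The difference between $\eta$ and the linearized solution with the same initial value solves the linearized equation with zero initial value and $g=-v\cdot\nabla\eta$. Here $\|g\|_0\lesssim\|\eta\|_1^2$. A second use of (15) shows that $\mathcal A$ is differentiable on $U$, with remainder
$$
\lesssim\|z-z'\|_3^2\le L^6r^2=L^{-31}=o(\sigma).
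$$

**Step 3: The information operator.** Let $\eta$ solve the linearized equation with $\eta(0)=\Delta\phi$. Consider the form
$$
\langle\mathcal I_\infty\phi,\phi\rangle=2\nu\int_0^1\|v\|_0^2=2\nu\int_0^1\|\eta\|_{-1}^2.
$$
The energy identity in $H^{-2}$ and (14) give
$$
\big|\langle\mathcal I_\infty\phi,\phi\rangle-\|\phi\|_0^2\big|\lesssim\|\eta(1)\|_{-2}^2+\int_0^1\|\eta\|_{-2}^2\lesssim\int_0^1\|\eta\|_{-2}^2\lesssim\|\phi\|_{-1}^2. \tag{16}
$$
The second inequality is Gronwall's lemma on $[t,1]$, averaged over $t$. The third is (15) with $a=-3$.

Since $\|\eta\|_{-2}\le\|\eta\|_{-1}$, the middle bound in (16) gives $\|\phi\|_0^2\lesssim\langle\mathcal I_\infty\phi,\phi\rangle$. The last bound gives the reverse inequality. It also shows that $\mathcal I_\infty-\mathrm{Id}=(-\Delta)^{-1/2}T(-\Delta)^{-1/2}$ with $\|T\|\lesssim1$. By Hölder's inequality for Schatten norms,
$$
\|\mathcal I_\infty-\mathrm{Id}\|_{\mathrm{HS}}^2\lesssim\sum_{k\ne0}|k|^{-4}<\infty .
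$$

It remains to account for the grid. For a unit vector $\phi\in E_D$, estimate (15) gives $\|\eta\|_3\lesssim L^5$. The equation then gives $\|\partial_t\eta\|_1\lesssim L^5$. Thus $v$ and its first space and time derivatives are uniformly $O(L^5)$.

The quantity $|J(z)\phi|^2$ is a Riemann sum for $\langle\mathcal I_\infty\phi,\phi\rangle$, with error $O(L^{10}/n)$. Hence $\mathcal I(z)-P\mathcal I_\infty P$ is $O(L^{-10})$ in operator norm and $O(L^{-9})$ in Hilbert–Schmidt norm. This proves Assumption 2, with $\lambda,b\lesssim1$.

**Step 4: The pilot.** Take the discrete Fourier transform of the time-zero velocities in $y_0$. Keep the modes $0<|k|\le L$, and apply $\Delta^{-1}\mathrm{curl}$.

The aliasing error is $O(n^{-32})$. Each velocity sample in $y_0$ has standard deviation $O(L/\delta)$. The noise in $\hat z$ therefore has mean-square norm
$$
\lesssim\frac{L^2}{\delta^2n^2}\sum_{0<|k|\le L}|k|^{-2}\lesssim\delta^{-2}L^{-38}\log L=o(r^2).
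$$
This proves Assumption 3, and with it part 1.

**Step 5: Unequal noise levels.** For part 2, the second components of $\mathcal A$ are multiplied by $1/2$. Use the smaller cutoff $L'=L^{1/2}$, so that $D\asymp n^{1/20}$. Take $z=0$ and $\delta=1/D$.

The ball of Theorem 2 has radius $O(L^{-55/2})$. Its elements have $H^{34}$ norm $O(L^{17-55/2})$, so it lies in $\Theta$. By Step 2, the linearization error on it is $O(L^{-52})=o(\delta\sigma)$.

At $z=0$, the linearized equation is the heat equation. Up to an error $O(L^{-10})$ in operator norm, $\mathcal I(0)$ is the Fourier multiplier
$$
\frac{k_2^2+k_1^2/4}{|k|^2}\,\big(1-e^{-2\nu|k|^2}\big).
$$
A fixed proportion of these values exceed $3/4$, and a fixed proportion are below $1/2$. Hence $\kappa\asymp D$. Theorem 2 with $\vartheta=D^{2/3}$ completes the proof. ∎

### D.2 Proof of Theorem 4

Identify $X$ with $\alpha\in L^2(0,1)$, extended by zero to negative arguments. The eigenvectors of $C$ then correspond to the cosine basis. Let $P_N$ be the projection onto its first $N$ elements. Take $D=\lceil\sigma^{-2/5}\rceil$ and $r=\sigma^{11/20}$.

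For small $\sigma$ we have $r\ge\sigma_0$. Since $Dr\to0$, the set $U\cup\Theta$ lies in
$$
\Theta_1=\Big\{\sum_jj^2\alpha_j^2\le(R_0+1)^2\Big\},
$$
which is convex and compact in the uniform norm.

**Step 1: The multiple-scattering series.** Integrate (5) repeatedly in the characteristic coordinates $p=(t+x)/2$ and $q=(t-x)/2$. This gives the Bremmer series [25], $F_\alpha=\alpha+\mathcal K(\alpha)$, where
$$
\mathcal K(\alpha)(t)=\sum_{k\ge1}(-1)^k\int\prod_{j=1}^{k+1}\alpha(p_j-q_{j-1})\prod_{j=1}^k\alpha(p_j-q_j)\,dp\,dq .
$$
The integral is over $0<p_1<\dots<p_k<t$ and $0<q_1<\dots<q_k<t$, with $p_{k+1}=t$ and $q_0=0$.

Each of the $2k+1$ arguments of $\alpha$ is at most $t$. Fixing one of them eliminates one integration variable, with unit Jacobian. The remaining variables range over a set of volume at most $1/(k!(k-1)!)$. We may therefore differentiate term by term on sets that are bounded in the uniform norm.

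It follows that the derivative $V_\alpha$ of $\mathcal K$ is an integral operator whose kernel is supported in $\{x\le t\}$. The kernel is uniformly bounded on $\Theta_1$, and it depends continuously on $\alpha$ in the uniform norm. Applying the Cauchy–Schwarz inequality to the two differentiated factors in the second derivative gives
$$
\|\mathcal K(\alpha')-\mathcal K(\alpha)-V_\alpha(\alpha'-\alpha)\|_\infty\lesssim\|\alpha'-\alpha\|^2\qquad(\alpha,\alpha'\in\Theta_1).
$$
Since $r^2=o(\sigma)$, this proves the remainder bound in Assumption 2. The map $\mathcal K$ is Lipschitz in $L^2$ on $\Theta_1$, and $\|P^\perp\alpha\|\le R_0D^{-3}=o(\sigma)$ on $\Theta$. This proves Assumption 1.

**Step 2: The information operator.** Use the equivalent norm $|h|_*=\|e^{-at}h\|_{L^2}$. For a large fixed $a$, Young's inequality and the support of the kernel give $|V_\alpha h|_*\le\frac14|h|_*$.

The family $\{V_\alpha:\alpha\in\Theta_1\}$ is compact in the Hilbert–Schmidt norm. Hence $(\mathrm{Id}-P_N)V_\alpha\to0$ uniformly in $\alpha$. For large $D$ and all $N\ge D$,
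$$
|P_NV_\alpha h|_*\le\tfrac12|h|_*. \tag{17}
$$
On $E_D$ we have $J(\alpha)h=h+P_NV_\alpha h$. So (17) gives the spectral bounds of Assumption 2 with $\lambda\lesssim1$. Moreover,
$$
\mathcal I(\alpha)-\mathrm{Id}=P(V_\alpha+V_\alpha^*+V_\alpha^*P_NV_\alpha)P .
$$
The kernel of $V_\alpha$ is bounded on the unit square, so $b\lesssim1$.

**Step 3: The pilot.** Let $\mathrm{Proj}$ be the nearest-point projection onto $\Theta_1\cap E_D$ in the norm $|\cdot|_*$. By (17) with $N=D$, the map
$$
z\mapsto\mathrm{Proj}\big(Py_0-P\mathcal K(z)\big)
$$
is a $\frac12$-contraction of that set. It moves the point $P\alpha$ by $O(\sigma_0\|P\xi\|+\|P^\perp\alpha\|)$.

Let $\hat z$ be the result of $O(\log(1/\sigma))$ iterations from $0$. Then
$$
\mathbb E\|\hat z-P\alpha\|\lesssim\sigma D/\delta\lesssim\sigma^{3/5}/\delta=o(r).
$$
Markov's inequality gives Assumption 3. ∎
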